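\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{array}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\W}{\mathcal W}

\title{The Grimmer--Shu--Wang Certificate Beyond the Stability Threshold and the Exact Constant-Stepsize Bound for Smooth Lipschitz Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact worst-case last-iterate error of constant-step gradient
descent on convex functions that are both $1$-smooth and $G$-Lipschitz, for
every horizon $N\ge1$, every step $\alpha>0$, and every initial distance
$D\ge G$.  The formula contains the Drori--Teboulle bound for smooth functions
and, in the limit $\alpha\to\infty$, the Zamani--Glineur bound for the
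subgradient method.  The upper bound continues the low-rank certificate of
Grimmer, Shu, and Wang away from the balanced step at which Zhang constructed
it.  The lower bound is an explicit oscillating instance.  For each fixed
$\alpha>2$ the worst-case error grows like $\frac{\alpha-2}{4}G^2\log N$, and
for $D>G$ and large $N$ it is attained only in dimension at least $N+1$.  We
also find the exact value of $G$, asymptotic to $D/(2\sqrt N)$, below which the
Drori--Teboulle step stops being the minimax constant step.  The minimax step
passes the stability threshold $2$ at $G\sim D/(2\sqrt{N\log N})$.
\end{abstract}

\section{Introduction}

Let $f:\mathbb R^p\to\mathbb R$ be a convex function with a minimizer
$x_\star$, whose gradient is $1$-Lipschitz and bounded in norm by $G$.  For the
iteration
\[
  x_{k+1}=x_k-\alpha\nabla f(x_k),\qquad k=0,\ldots,N-1,
\]
let $\W_N(\alpha;D,G)$ be the supremum of $f(x_N)-f_\star$ over all dimensions
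$p$, all such $f$, and all $x_0$ with $\|x_0-x_\star\|\le D$.  This quantity is
nondecreasing in $D$ and in $G$, and homogeneous of degree two in $(D,G)$.  For
$L$-smooth functions and the step $\alpha/L$, the corresponding value is
$L\,\W_N(\alpha;D,G/L)$.  We write $\rho=\alpha-1$ throughout.

Without the gradient bound, Drori and Teboulle~\cite{drori-teboulle}
conjectured that the worst case is
$\frac12D^2\max\{\rho^{2N},1/(2N\alpha+1)\}$, and Kim~\cite{kim} proved it.  The
best constant step is then the balanced step
\[
  \alpha_N=1+\rho_N,\qquad \rho_N^{2N}(2N\alpha_N+1)=1,\qquad 0<\rho_N<1 .
\]
Grimmer, Shu, and Wang (GSW)~\cite{grimmer-shu-wang} conjectured that the bound
at $\alpha_N$ has a particular low-rank certificate.  Zhang~\cite{zhang} proved
that this certificate exists for $N\ge3$.

The two examples that balance at $\alpha_N$ have very different gradients.  The
Huber example has slope about $D/(4N)$, while the quadratic example starts with
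slope $D$.  A gradient bound can therefore exclude the example that penalizes
long steps and keep the one that penalizes short steps.  We ask how small $G$
must be for the best step to move, and what becomes of the certificate and of
the worst case as the step grows past $\alpha_N$ and past $2$.

Zhang's proof suggests where to look.  His tail-square law shows that the prefix
sums of the GSW vector $d$ are proportional, to leading order, to
$(N-j)^{-1/2}$.  The weights in the exact analysis of the subgradient method by
Zamani and Glineur~\cite{zamani-glineur} have the same profile.  We show that
both belong to one family of certificates, and that this family is tight for
smooth Lipschitz functions.

Define $V_n=V_n(\alpha)$ and $t_n=t_n(\alpha)>1$, for $n\ge1$, by
\begin{equation}
  t_n+\frac1{t_n}=2n\alpha+1+V_n
  \label{eq:t-def}
\end{equation}
and
\begin{equation}
\begin{aligned}
  &V_n=\max\Bigl\{\rho^{2n},\frac1{2n\alpha+1}\Bigr\}
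     &&\text{if }0<\alpha\le2,\\
  &V_1=2\alpha-3,\qquad V_{n+1}=V_n+\frac{\alpha(\alpha-2)}{t_n}
     &&\text{if }\alpha\ge2 .
\end{aligned}
  \label{eq:V-def}
\end{equation}
Both lines give $V_n=1$ at $\alpha=2$.

\begin{theorem}[Exact constant-step value]
\label{thm:main}
For every $N\ge1$, $\alpha>0$, and $0<G\le D$,
\begin{equation}
  \W_N(\alpha;D,G)=
  \begin{cases}
    \displaystyle GD-\frac{2N\alpha+1}{2}\,G^2, & G\le D/t_N,\\[3mm]
    \displaystyle \frac{D^2-G^2}{2t_N}+\frac{V_N}{2}\,G^2, & G\ge D/t_N,
  \end{cases}
  \label{eq:main}
\end{equation}
and the supremum is attained.  If $\alpha\le2$ and $G\ge D$, then
$\W_N(\alpha;D,G)=V_ND^2/2$.
\end{theorem}

The last sentence is the convex case of Kim's theorem, which is recovered along
the way.  When $D/t_N<G<D$, there are three regimes:
\[
\begin{array}{c|c|c}
\text{step} & \text{gradient bound used at} & \text{worst-case instance}\\ \hline
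0<\alpha\le\alpha_N & \text{no iterate} & \text{Huber, dimension }1\\
\alpha_N<\alpha\le2 & x_0 & \text{Huber plus quadratic, dimension }2\\
\alpha>2 & x_0,\ldots,x_N & \text{oscillating, dimension }N+1
\end{array}
\]
We prove four further statements.
\begin{enumerate}
\item The exact value extends to every nonincreasing schedule with all steps at
least $2$ (Theorem~\ref{thm:schedule}).
\item For every $\alpha>2$ and all $D,G>0$, the value is
$\frac{\alpha-2}{4}G^2\log N+O(1)$ (Theorem~\ref{thm:log}).  Thus the
last-iterate logarithm needs neither noise nor nonsmoothness, and it appears
exactly when the step exceeds $2$.
\item In the third regime the Gram matrix of the worst-case gradients is unique
and has rank $N+1$ (Theorem~\ref{thm:dimension}).
\item The step $\alpha_N$ is minimax among all real constant steps if and only
if $G\ge\gamma_ND$, for an explicit $\gamma_N\sim1/(2\sqrt N)$
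(Theorem~\ref{thm:first-threshold}).  Steps above $2$ become minimax at
$G\sim D/(2\sqrt{N\log N})$ (Theorem~\ref{thm:second-threshold}).
\end{enumerate}
Smoothness already gives $\|\nabla f(x_0)\|\le D$, so $G\le D$ is the range in
which the gradient bound restricts the starting point.  When $\alpha>2$ and
$G>D$ we do not obtain the exact value.  There Theorem~\ref{thm:log} determines
it up to an additive $O(1/N)$.

\paragraph{Relation to earlier work.}
The interpolation theory of Taylor, Hendrickx, and Glineur
\cite{thg-smooth,thg-composite} covers smooth functions with bounded gradients.
It expresses each value of $\W_N$ as a semidefinite program, but we know of no
earlier analytic solution.  The exact smooth results
\cite{drori-teboulle,teboulle-vaisbourd,rotaru,kim} use no gradient bound and
concern steps below $2$.  For nonsmooth functions, the last-iterate logarithm
was exhibited by Harvey, Liaw, Plan, and Randhawa~\cite{harvey}, and the exact
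constant-step value is \cite[Theorem~3.4]{zamani-glineur}.  That value is the
limit $\alpha\to\infty$ of \eqref{eq:main}.

Grimmer and Shen~\cite{grimmer-shen} found the exact worst case of stochastic
gradient descent with steps at most $3/2$.  Condat and
Richt\'arik~\cite{condat-richtarik} extended it to the proximal setting and to a
wider class of steps below $2$.  In those papers the logarithm comes from
external noise.  Comparing leading terms, an exact gradient step $\alpha>2$ acts
like noise of variance $(1-2/\alpha)G^2$ in their formula.

Several of our tools come from these works.  Product-form multipliers are due to
\cite{zamani-glineur,grimmer-shu-wang}.  The square-root weights of
Section~\ref{sec:positivity}, and the sign criterion for the reversed
multipliers, were found by Zhang~\cite{zhang} at $\alpha=\alpha_N$.  The use of
a Moreau envelope with a varying parameter as a potential is due to
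\cite{grimmer-shen,condat-richtarik}.  Our lower bound opens one new coordinate
at each step, as do those of \cite{zamani-glineur,grimmer-shen}.

\paragraph{Plan of the proof.}
The results depend on one another as follows:
\[
\begin{array}{c}
\text{dual identity, positivity for }\alpha\le2,\text{ and the envelope recursion}\\
\Downarrow\\
\text{upper bound for every }\alpha>0,\text{ matched by explicit instances}\\
\Downarrow\\
\text{exact value}\\
\Downarrow\\
\text{logarithmic growth, dimension, and the two minimax thresholds.}
\end{array}
\]
The main difficulty is the lower bound for $\alpha>2$.  A smooth function offers
no choice of subgradient and no noise, so every direction used later must be
present in the oscillation from the start.  The interpolation inequalities
between a late and an early iterate then become alternating sums.  We prove that
they are nonnegative by pairing consecutive terms.

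\section{The certificate system with gradient multipliers}
\label{sec:system}

By a theorem of Moreau (see \cite[Theorem~18.15]{bauschke-combettes}), every
convex $1$-smooth $f$ has the form
$f(x)=\min_z\{\varphi(z)+\frac12\|x-z\|^2\}$ for a closed proper convex function
$\varphi$.  The minimum is attained at $y=x-\nabla f(x)$, and
$\nabla f(x)\in\partial\varphi(y)$.  For $t\ge1$ put
\[
  \Phi_t(x)=\min_z\Bigl\{\varphi(z)+\frac1{2t}\|x-z\|^2\Bigr\}.
\]
Then $\Phi_1=f$.  Since $\varphi(x_\star)=f_\star$,
\begin{equation}
  \Phi_t(x_0)-f_\star\le\frac{D^2}{2t}.
  \label{eq:initial}
\end{equation}

Write $g_j=\nabla f(x_j)$ and $y_j=x_j-g_j$.  Fix a reference point $z$ with
$\varphi(z)<\infty$, and set
\[
  Q_{ij}=\varphi(y_i)-\varphi(y_j)-\langle g_j,y_i-y_j\rangle\ge0,\qquad
  Q_{zj}=\varphi(z)-\varphi(y_j)-\langle g_j,z-y_j\rangle\ge0 .
\]
Because $\varphi(y_j)=f(x_j)-\frac12\|g_j\|^2$, the $Q_{ij}$ are the usual
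smooth-convex interpolation slacks.

\begin{lemma}[Location of the balanced step]
\label{lem:balanced}
For $\alpha>0$ and $n\ge0$ let
\[
  r_n=\rho^2\,\frac{2(n+1)\alpha+1}{2n\alpha+1},\qquad
  \chi_n=r_0\cdots r_{n-1}=\rho^{2n}(2n\alpha+1).
\]
The sequence $r_n$ is nonincreasing.  If $\chi_N\ge1$, then $\chi_n\ge1$ for all
$n\le N$.  For $N\ge1$, the inequality $\chi_N\ge1$ is equivalent to
$\alpha\ge\alpha_N$.  Moreover $\alpha_N\ge3/2$ and $t_N\ge2N\alpha+1$.
\end{lemma}

\begin{proof}
Monotonicity of $r_n$ is clear.  If $\chi_n<1$, then $r_{n-1}<1$, so all later
$\chi_m$ are below $1$ as well.  Since $\chi_1-1=\alpha^2(2\alpha-3)$, the
inequality $\chi_N\ge1$ forces $\alpha\ge3/2$, and on that range $\chi_N$
increases with $\alpha$.  The last claim follows from \eqref{eq:t-def} and
$V_N\ge1/(2N\alpha+1)$.
\end{proof}

A certificate is specified by positive numbers $P_0,\ldots,P_N,c_N$ and real
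numbers $\beta_0,\ldots,\beta_N$ with $\beta_0=\beta_N=0$.  Define
\[
  c_j=P_j+\rho P_{j+1},\qquad d_j=P_{j+1}-P_j\qquad(0\le j<N),
  \qquad C_j=\sum_{k=j}^Nc_k,
\]
and form the weighted sum
\[
  \Lambda=\sum_{j=0}^Nc_j\Bigl(P_0Q_{zj}+\sum_{i<j}d_iQ_{ij}\Bigr)
  +\sum_{j=1}^{N-1}\beta_j\bigl(Q_{j-1,j}+\rho Q_{j,j-1}\bigr).
\]
This is the GSW pattern.  In the notation of \cite{grimmer-shu-wang,zhang}, the
vectors $c$ and $d$ are our $P_0c$ and $d/P_0$, and the adjacent multipliers are
$a_{j-1}=d_{j-1}c_j+\beta_j$ and $b_{j-1}=\rho\beta_j$.  The difference is that
we do not require the coefficients of $\|g_j\|^2$ to vanish.

\begin{proposition}[Dual identity]
\label{prop:identity}
Suppose that
\begin{equation}
  P_jC_j+(1-\rho)\beta_j=1,\qquad 0\le j\le N .
  \label{eq:flow}
\end{equation}
Then
\begin{equation}
  f(x_N)+\Lambda+\frac12\Bigl\|P_0(x_0-z)-\sum_{j=0}^Nc_jg_j\Bigr\|^2
  =\varphi(z)+\frac{P_0^2}2\|x_0-z\|^2+\frac12\sum_{j=0}^N\mu_j\|g_j\|^2,
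  \label{eq:identity}
\end{equation}
where
\[
  \mu_j=\rho^2(P_{j+1}^2+2\beta_{j+1})-(P_j^2+2\beta_j)\quad(j<N),
  \qquad \mu_N=c_N^2-1 .
\]
\end{proposition}

The verification is in Appendix~\ref{app:identity}.  A nonnegative $\mu_j$ is a
multiplier for the constraint $\|g_j\|^2\le G^2$.

\subsection{Small horizons and limiting cases}

For $N=1$, the number $V_1$ equals $1/(2\alpha+1)$ on $(0,3/2]$,
$(\alpha-1)^2$ on $[3/2,2]$, and $2\alpha-3$ on $[2,\infty)$.  For $\alpha=3$
one has $t_1=5+2\sqrt6$, so $\W_2(3;1,1)=9-3\sqrt6$.  At $\alpha=2$ one has
$t_N=(\sqrt{N+1}+\sqrt N)^2$, and the second line of \eqref{eq:main} reads
\[
  \W_N(2;D,G)=\frac{G^2}2+\frac{(\sqrt{N+1}-\sqrt N)^2}{2}\,(D^2-G^2).
\]
As $\alpha\to\infty$, the ratio $t_n/\alpha$ tends to $s_{n+1}^2$, where $s_1=1$
and $s_{k+1}=s_k+1/s_k$.  This is the sequence of Zamani and Glineur, and
$L\,\W_N(\eta L;D,G/L)$ tends to their value for the step $\eta$ as
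$L\to\infty$.

\section{Positivity of the coefficient vectors for steps up to two}
\label{sec:positivity}

For $\alpha\le2$ all the $\mu_j$ except $\mu_0$ can be made to vanish, even when
the step is not balanced.

\begin{proposition}[Certificate with one gradient multiplier]
\label{prop:short}
Let $3/2\le\alpha\le2$, $N\ge1$, and $\chi_{N-1}\ge1$.  Let $\hat t>1$ solve
$\hat t+1/\hat t=2N\alpha+1+\rho^{2N}$.  Then
\[
  f(x_N)\le\Phi_{\hat t}(x_0)+\frac{\hat t-2N\alpha-1}{2}\,\|g_0\|^2 .
\]
\end{proposition}

\begin{proof}
Put
\[
  \psi_n=2n\alpha-1+\rho^{2n},\qquad
  p_n=\frac{\sqrt{\psi_{n+1}}-\sqrt{\psi_n}}{\alpha}\qquad(n\ge0).
\]
Then $\psi_0=0$, $\psi_1=\alpha^2$, and $p_0=1$.  From
$\psi_{n+1}-\psi_n=\alpha\{2-(1-\rho)\rho^{2n}\}$ we get $p_n>0$ and
\begin{equation}
  p_n\bigl(\sqrt{\psi_{n+1}}+\sqrt{\psi_n}\bigr)
  =\alpha p_n^2+2p_n\sqrt{\psi_n}
  =2-(1-\rho)\rho^{2n}.
  \label{eq:p-quadratic}
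\end{equation}
Choose $P_0=\hat t^{-1/2}$, $\beta_0=0$, $c_N=1$, and
\[
  P_j=p_{N-j},\qquad \beta_j=\frac{\rho^{2(N-j)}-P_j^2}{2}\qquad(1\le j\le N).
\]
Then $\beta_N=0$ and
$C_j=P_j+\alpha\sum_{k>j}P_k=P_j+\sqrt{\psi_{N-j}}$.  For $j\ge1$, equation
\eqref{eq:flow} is \eqref{eq:p-quadratic} with $n=N-j$.  For $j=0$ it follows
from $(\hat t^{1/2}-\hat t^{-1/2})^2=\psi_N$.  Also $\mu_j=0$ for $j\ge1$, and
\[
  \mu_0=\rho^{2N}-1/\hat t=\hat t-2N\alpha-1 .
\]
It remains to show that $\Lambda\ge0$, since minimizing the right side of
\eqref{eq:identity} over $z$ then gives the claim.  Clearly $c_j>0$.

\emph{Sign of $\beta_j$.}  The middle expression in \eqref{eq:p-quadratic}
increases with $p_n>0$.  Hence $p_n\le\rho^n$ if and only if
$\rho^n\sqrt{\psi_n}\ge1-\rho^{2n}$.  After squaring, this is $\chi_n\ge1$.  By
Lemma~\ref{lem:balanced} it holds for all $n\le N-1$, so every $\beta_j$ is
nonnegative.

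\emph{Sign of $d_{j-1}$.}  Let $1\le j\le N$ and $n=N-j$.  Equation
\eqref{eq:flow} at $j-1$ gives $P_{j-1}(P_{j-1}+\sqrt{\psi_{n+1}})\le1$.  So
$P_{j-1}\le P_j$ will follow from $p_n(p_n+\sqrt{\psi_{n+1}})\ge1$.  By
\eqref{eq:p-quadratic},
\[
  p_n\bigl(p_n+\sqrt{\psi_{n+1}}\bigr)
  =1+\frac{(2+\alpha)p_n^2-(1-\rho)\rho^{2n}}2 .
\]
The right side of \eqref{eq:p-quadratic} is at least $\alpha$, and
$(\sqrt{\psi_{n+1}}+\sqrt{\psi_n})^2\le2(\psi_{n+1}+\psi_n)\le4\alpha(2n+1)$.
Therefore
\[
  (2+\alpha)p_n^2\ge\frac{\alpha(2+\alpha)}{4(2n+1)}\ge\frac1{2n+1}
  \ge(1-\rho)\rho^{2n}.
\]
The last step uses
$(2n+1)(1-\rho)\rho^{2n}\le(1-\rho)\sum_{k=0}^{2n}\rho^k\le1$.
\end{proof}

\section{The envelope recursion}
\label{sec:envelope}

When all $\beta_j$ vanish, the certificate can be applied one step at a time.
We first record the cost of enlarging the envelope parameter.

\begin{lemma}[Change of parameter]
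\label{lem:parameter}
For $1\le s\le t$ and every $x$,
\[
  \Phi_s(x)\le\Phi_t(x)+\frac{t-s}2\|\nabla f(x)\|^2 .
\]
\end{lemma}

\begin{proof}
Let $g=\nabla f(x)$, and let $x-sv$ be the minimizer defining $\Phi_s(x)$, so
that $v\in\partial\varphi(x-sv)$.  For every $z$,
\[
  \varphi(z)+\frac{\|x-z\|^2}{2t}
  \ge\varphi(x-sv)+s\|v\|^2-\langle v,x-z\rangle+\frac{\|x-z\|^2}{2t}
  \ge\Phi_s(x)-\frac{t-s}2\|v\|^2 .
\]
Monotonicity of $\partial\varphi$ gives $\langle v-g,g-sv\rangle\ge0$.  By
Cauchy--Schwarz, $(s\|v\|-\|g\|)(\|v\|-\|g\|)\le0$, and so $\|v\|\le\|g\|$.
\end{proof}

For $s\ge1$ and $\alpha>0$, let $T(s,\alpha)$ be the solution $t>1$ of either of
the equivalent equations
\begin{equation}
  t+\frac1t=s+\frac{\rho^2}s+2\alpha,\qquad
  \sqrt t-\frac1{\sqrt t}=\sqrt s+\frac{\rho}{\sqrt s}.
  \label{eq:T-def}
\end{equation}
The second equation shows that $T(s,\alpha)>s$.  The first then shows that
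\begin{equation}
  T(s,\alpha)>s+2\alpha\qquad\text{if }\alpha\ge2 .
  \label{eq:T-gap}
\end{equation}

\begin{lemma}[One step of any length]
\label{lem:one-step}
Let $\alpha>0$, $s\ge1$, $t\ge T(s,\alpha)$, and $g=\nabla f(x)$.  Then
\[
  \Phi_s(x-\alpha g)\le\Phi_t(x)+\frac{t-s-2\alpha}{2}\,\|g\|^2 .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:parameter} we may take $t=T(s,\alpha)$.  Put $P=t^{-1/2}$,
$P'=s^{-1/2}$, and $c=P+\rho P'$.  By \eqref{eq:T-def}, $c=1/P-1/P'$, so
$\lambda=Pc=1-P/P'$ lies in $(0,1)$.  Let $z$ attain $\Phi_t(x)$, and set
$y=x-g$ and $z'=(1-\lambda)z+\lambda y$.  Then
\[
  P'(x-\alpha g-z')=P(x-z)-cg .
\]
Convexity of $\varphi$ and $g\in\partial\varphi(y)$ give
\[
  \varphi(z')\le\varphi(z)+\lambda\langle g,y-z\rangle
  =\varphi(z)+Pc\langle g,x-z\rangle-Pc\|g\|^2 .
\]
Using $z'$ in the definition of $\Phi_s(x-\alpha g)$, we obtain
\[
  \Phi_s(x-\alpha g)\le\Phi_t(x)+\frac{c^2-2Pc}{2}\|g\|^2 .
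\]
Finally $c^2-2Pc=\rho^2/s-1/t=t-s-2\alpha$.
\end{proof}

The case $t=s+2\alpha$ is the smooth case of
\cite[Lemma~3.2]{condat-richtarik}.  By \eqref{eq:T-gap}, that case is available
only for $\alpha<2$.

\section{Certificate upper bound and exact value}
\label{sec:exact}

By \eqref{eq:t-def}, the right side of \eqref{eq:main} can be written as
\begin{equation}
  \frac{D^2}{2\tau}+\frac{\tau-2N\alpha-1}{2}\,G^2,\qquad
  \tau=\max\{t_N,D/G\}.
  \label{eq:unified}
\end{equation}
We use the Huber function $H_\delta$, equal to $\xi^2/2$ for $|\xi|\le\delta$
and to $\delta|\xi|-\delta^2/2$ otherwise.  If $\xi_0\ge\delta$ and
$\xi_0-N\alpha\delta\ge\delta$, then gradient descent from $\xi_0$ stays on a
linear piece, and
\begin{equation}
  H_\delta(\xi_N)=\delta\xi_0-\frac{2N\alpha+1}2\,\delta^2 .
  \label{eq:huber}
\end{equation}
If $\xi_0=\delta$ and $0\le\alpha\le2$, it stays on the quadratic piece, and
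$H_\delta(\xi_N)=\rho^{2N}\delta^2/2$.

\subsection{Steps up to two}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\alpha\le2$]
We first show that
\begin{equation}
  f(x_N)\le\Phi_{t_N}(x_0)+\frac{t_N-2N\alpha-1}{2}\,\|g_0\|^2 .
  \label{eq:short-upper}
\end{equation}
If $\chi_N\ge1$, this is Proposition~\ref{prop:short}.  Suppose that $\chi_N<1$,
so that $t_N=2N\alpha+1$.  We prove
\begin{equation}
  f(x_N)\le\Phi_{2n\alpha+1}(x_{N-n})
  \label{eq:short-induction}
\end{equation}
by induction on $n$, from an index $n_0$ up to $N$.

If $\alpha<3/2$, take $n_0=0$, where \eqref{eq:short-induction} is an equality.
If $\alpha\ge3/2$, let $n_0\le N$ be the first index with $\chi_{n_0}<1$.
Proposition~\ref{prop:short} applies to the last $n_0$ steps, with
$\hat t<2n_0\alpha+1$.  Lemma~\ref{lem:parameter} then gives
\eqref{eq:short-induction} at $n_0$, because the two gradient terms cancel.

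In both cases $r_n\le1$ for $n\ge n_0$.  With $s=2n\alpha+1$ this says
$\rho^2/s\le1/(s+2\alpha)$, that is, $s+2\alpha\ge T(s,\alpha)$.
Lemma~\ref{lem:one-step} gives
$\Phi_s(x_{N-n})\le\Phi_{s+2\alpha}(x_{N-n-1})$, which is the induction step.
This proves \eqref{eq:short-upper}.

By Lemma~\ref{lem:parameter}, inequality \eqref{eq:short-upper} remains true
with any $\tau\ge t_N$ in place of $t_N$.  The coefficient of $\|g_0\|^2$ is
nonnegative.  So \eqref{eq:initial} and $\|g_0\|\le\min\{G,D\}$ give the upper
bound \eqref{eq:unified} for $G\le D$, and the upper bound $V_ND^2/2$ for
$G\ge D$.

For the lower bound it suffices to treat $G\le D$.  If $\tau=D/G$ or
$\tau=2N\alpha+1$, take $H_\delta$ with $\delta=D/\tau\le G$ and $\xi_0=D$.  Its
value \eqref{eq:huber} equals \eqref{eq:unified}.  Otherwise $\tau=t_N$ and
$V_N=\rho^{2N}$.  Choose $\delta,\eta\ge0$ with
\[
  \delta^2+\eta^2=G^2,\qquad \tau^2\delta^2+\eta^2=D^2,
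\]
which is possible because $G\le D\le\tau G$.  Run the method on
$H_\delta(\xi)+H_\eta(\xi')$ from $(\tau\delta,\eta)$.  With
$M=\tau-2N\alpha-1$ we have $\rho^{2N}=1/\tau+M$, so twice the final value is
\[
  \delta^2(\tau+M)+\eta^2(1/\tau+M)=D^2/\tau+MG^2 . \qedhere
\]
\end{proof}

\subsection{Steps above two and the oscillating instance}

In this range we allow the step to vary.  Let
$x_{k+1}=x_k-\alpha_k\nabla f(x_k)$, and in this subsection write
\[
  \rho_k=\alpha_k-1\quad(0\le k<N),\qquad \rho_{-1}=D/G,\qquad
  h_{ik}=\alpha_i+\cdots+\alpha_{k-1},
\]
with $h_{kk}=0$.  These subscripts count iterations and are unrelated to the
balanced step.  Define backwards
\begin{equation}
  \tau_N=\rho_{N-1},\qquad
  \tau_k=\max\{\rho_{k-1},\,T(\tau_{k+1},\alpha_k)\}\quad(0\le k<N).
  \label{eq:tau-def}
\end{equation}

\begin{theorem}[Exact value for nonincreasing long steps]
\label{thm:schedule}
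Let $\alpha_0\ge\cdots\ge\alpha_{N-1}\ge2$ and $0<G\le D$.  The largest possible
value of $f(x_N)-f_\star$ is
\begin{equation}
  \frac{D^2}{2\tau_0}+\frac{\tau_0-2h_{0N}-1}{2}\,G^2 .
  \label{eq:schedule}
\end{equation}
It is attained in dimension $N+1$.
\end{theorem}

\begin{proof}
By \eqref{eq:T-gap},
\begin{equation}
  \tau_N\ge1,\qquad \tau_k>\tau_{k+1}+2\alpha_k\quad(0\le k<N).
  \label{eq:tau-gap}
\end{equation}
Lemmas~\ref{lem:parameter} and~\ref{lem:one-step} therefore give
\[
  f(x_N)\le\Phi_{\tau_N}(x_N)+\frac{\tau_N-1}2G^2,\qquad
  \Phi_{\tau_{k+1}}(x_{k+1})\le\Phi_{\tau_k}(x_k)
   +\frac{\tau_k-\tau_{k+1}-2\alpha_k}2G^2 .
\]
Summing and using \eqref{eq:initial} proves the upper bound.  For the lower
bound we scale to $G=1$.

\emph{Step 1: amplitudes.}  Let $\sigma_{-1}=1$.  Define $w_k\ge0$ and
$\sigma_k=\sigma_{k-1}-w_k^2$ by
\[
  w_k^2=\sigma_{k-1}\frac{\rho_{k-1}^2-1}{\tau_k^2-1}\quad(0\le k<N),
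  \qquad w_N^2=\sigma_{N-1}.
\]
Since $1\le\rho_{k-1}\le\tau_k$, all these numbers are nonnegative.  For
$0\le k\le N$,
\begin{equation}
  w_k^2+\sigma_k=\sigma_{k-1},\qquad
  \tau_k^2w_k^2+\sigma_k=\rho_{k-1}^2\sigma_{k-1}.
  \label{eq:split}
\end{equation}
If $k\ge0$ and $\sigma_k>0$, then $k<N$ and $\tau_k>\rho_{k-1}$, so
$\tau_k=T(\tau_{k+1},\alpha_k)$.

\emph{Step 2: the trajectory.}  Let $e_0,\ldots,e_N$ be an orthonormal basis of
$\mathbb R^{N+1}$.  Set $u_N=0$ and
\[
  u_{k-1}=-\frac{\tau_kw_ke_k+u_k}{\rho_{k-1}}\qquad(1\le k\le N).
\]
Then $u_k$ lies in the span of $e_{k+1},\ldots,e_N$, and $\|u_k\|^2=\sigma_k$ by
\eqref{eq:split}.  Define
\begin{equation}
  g_k=\sum_{i\le k}w_ie_i+u_k,\qquad
  x_k=\sum_{i\le k}(\tau_i-h_{ik})w_ie_i+u_k .
  \label{eq:instance}
\end{equation}
Thus coordinate $i$ oscillates until time $i$ and then slides down a slope
$w_i$.  The recursion for $u_k$ gives $x_k-\alpha_kg_k=x_{k+1}$, and
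\eqref{eq:split} gives $\|g_k\|=1$ and $\|x_0\|=D$.

Let $K$ be the convex hull of $0,g_0,\ldots,g_N$, and let
\[
  f(x)=\max_{g\in K}\Bigl\{\langle g,x\rangle-\frac12\|g\|^2\Bigr\}.
\]
This function is convex, and its gradient is the projection onto $K$.  So it is
$1$-smooth and $1$-Lipschitz, and its minimum is $f(0)=0$.

\emph{Step 3: $\nabla f(x_j)=g_j$.}  We must show that
$\langle g_j-g,y_j\rangle\ge0$ for $g\in\{0,g_0,\ldots,g_N\}$, where
\[
  y_j=x_j-g_j=\sum_{i\le j}m_iw_ie_i,\qquad m_i=\tau_i-1-h_{ij}.
\]
Here $m_i\ge0$ by \eqref{eq:tau-gap}, which settles $g=0$.  For $k\ge j$, the
vectors $g_k$ and $g_j$ agree in coordinates $0,\ldots,j$, so the inner product
vanishes.  For $k<j$, put $\pi_i=\rho_k\cdots\rho_{i-1}$.  Then
\[
  \langle g_j-g_k,y_j\rangle
  =\sum_{i=k+1}^jm_iw_i^2\Bigl(1+(-1)^{i-k-1}\frac{\tau_i}{\pi_i}\Bigr).
\]
The terms with $i-k$ odd are nonnegative.  Pair each of them with its successor,
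if there is one.  Since $\pi_i\ge\rho_{i-1}$ and $\pi_{i+1}=\pi_i\rho_i\ge1$,
the sum of such a pair is at least
\begin{equation}
  \frac1{\pi_i}\Bigl(X_i-\frac{Y_i}{\rho_i}\Bigr),\qquad
  X_i=m_iw_i^2(\tau_i+\rho_{i-1}),\qquad
  Y_i=m_{i+1}w_{i+1}^2(\tau_{i+1}-1).
  \label{eq:pair}
\end{equation}
It suffices to prove $X_i\ge Y_i$ for $1\le i<j$.  From \eqref{eq:split},
\[
  (\tau_i^2-\rho_{i-1}^2)w_i^2=(\rho_{i-1}^2-1)\sigma_i,\qquad
  (\tau_{i+1}^2-1)w_{i+1}^2=(\rho_i^2-1)\sigma_i .
\]
If $\sigma_i=0$, then $Y_i=0$.  Otherwise $\tau_i>\rho_{i-1}\ge\rho_i$.  With
$q=2+h_{i+1,j}$ we have $m_i=\tau_i-\rho_i-q$ and $m_{i+1}=\tau_{i+1}+1-q$, so
\[
  X_i=\frac{(\rho_{i-1}^2-1)\sigma_im_i}{\tau_i-\rho_{i-1}}
  \ge(\rho_i^2-1)\sigma_i\Bigl(1-\frac{q}{\tau_i-\rho_i}\Bigr)
  \ge(\rho_i^2-1)\sigma_i\Bigl(1-\frac{q}{\tau_{i+1}+1}\Bigr)=Y_i .
\]
The first inequality is where monotonicity of the schedule is used.  The second
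holds because $\tau_i-\rho_i\ge\tau_{i+1}+1$ by \eqref{eq:tau-gap}.  Hence
\eqref{eq:instance} is the gradient descent trajectory of $f$.

\emph{Step 4: the final value.}  Put $M_i=\tau_i-2h_{iN}-1$.  Then
\begin{equation}
  2f(x_N)=2\langle g_N,x_N\rangle-\|g_N\|^2=\sum_{i=0}^Nw_i^2(\tau_i+M_i).
  \label{eq:final-value}
\end{equation}
We claim that
\[
  \sum_{i\ge k}w_i^2(\tau_i+M_i)
  =\sigma_{k-1}\Bigl(\frac{\rho_{k-1}^2}{\tau_k}+M_k\Bigr),\qquad 0\le k\le N .
\]
This is clear for $k=N$.  If it holds at $k+1$, then the sum over $i\ge k+1$
equals $\sigma_k(1/\tau_k+M_k)$.  Indeed, either $\sigma_k=0$, or
$\tau_k=T(\tau_{k+1},\alpha_k)$ and \eqref{eq:T-def} gives
$\rho_k^2/\tau_{k+1}+M_{k+1}=1/\tau_k+M_k$.  Adding $w_k^2(\tau_k+M_k)$ and using
\eqref{eq:split} proves the claim at $k$.  At $k=0$ it says that $f(x_N)$ equals
\eqref{eq:schedule}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\alpha\ge2$]
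Definitions \eqref{eq:t-def} and \eqref{eq:V-def} say that $t_1=T(\rho,\alpha)$
and $t_{n+1}=T(t_n,\alpha)$.  In particular every $t_n$ exceeds $\rho$.  So for a
constant step, \eqref{eq:tau-def} gives $\tau_k=t_{N-k}$ for $1\le k<N$ and
$\tau_0=\max\{D/G,t_N\}$.  Then \eqref{eq:schedule} is \eqref{eq:unified}.
\end{proof}

\section{Growth and dimension beyond the stability threshold}
\label{sec:beyond}

From here on the step is constant.  Fix $D$ and $G$.  For $0<\alpha<2$,
Theorem~\ref{thm:main} gives $\W_N=D^2/(4N\alpha+2)$ for all large $N$.  For
$\alpha=2$ it gives $\W_N\to\min\{G,D\}^2/2$.  We now treat $\alpha>2$.

\subsection{The logarithm}

\begin{lemma}[Uniform asymptotics]
\label{lem:asymptotics}
For $\alpha\ge2$ let $S_n=2+\sum_{k=1}^{n-1}\alpha/t_k$, so that
$V_n=1+(\alpha-2)S_n$.  Then
\[
  2n\le\frac{t_n}{\alpha}\le2n+S_n,\qquad
  S_n=\frac12\log n+\kappa(\alpha)+O\Bigl(\frac{\log n}n\Bigr),
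\]
where $\kappa$ is bounded on $[2,\infty)$ and the implied constant is absolute.
\end{lemma}

\begin{proof}
The lower bound on $t_n$ is in Lemma~\ref{lem:balanced}.  It gives
$S_n\le\frac52+\frac12\log n$.  By \eqref{eq:t-def},
$t_n\le2n\alpha+2+(\alpha-2)S_n\le\alpha(2n+S_n)$.  Hence
\[
  0\le\frac1{2k}-\frac{\alpha}{t_k}\le\frac{S_k}{4k^2}.
\]
The right side is summable, with tail $O(\log n/n)$ uniformly in $\alpha$.  Now
compare $S_n$ with the harmonic sum.
\end{proof}

\begin{theorem}[Logarithmic growth]
\label{thm:log}
Fix $\alpha>2$ and any $D,G>0$.  As $N\to\infty$,
\[
  \W_N(\alpha;D,G)=\frac{V_N}2G^2+O\Bigl(\frac1N\Bigr)
  =\Bigl(\frac{\alpha-2}4\log N+\frac{1+(\alpha-2)\kappa(\alpha)}2\Bigr)G^2
   +O\Bigl(\frac{\log N}N\Bigr).
\]
\end{theorem}

\begin{proof}
The second equality is Lemma~\ref{lem:asymptotics}.  For $D\ge G$ the first
follows from \eqref{eq:main}.  Let $D<G=1$.  Then
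$\W_N(\alpha;D,1)\le\W_N(\alpha;1,1)=V_N/2$, and only the lower bound is needed.

Choose an integer $\ell\ge1$ with $\rho^{2-\ell}/(\rho-1)\le D^2$, and put
$\omega_i=\min\{1,\rho^{i-\ell}\}$.  Take the instance \eqref{eq:instance} for
initial distance $1$, in which $w_0=0$.  Multiply coordinate $i$ of every $x_k$
and $g_k$ by $\sqrt{\omega_i}$, and define $K$ and $f$ from the new vectors.

The relations $x_{k+1}=x_k-\alpha g_k$ and $\|g_k\|\le1$ persist.  In Step~3,
the bracket in \eqref{eq:pair} becomes $\omega_iX_i-\omega_{i+1}Y_i/\rho$.  It is
still nonnegative, because $\omega_{i+1}\le\rho\omega_i$ and $X_i\ge Y_i\ge0$.
So the new points again form a gradient descent trajectory.

By \eqref{eq:split}, $\tau_i^2w_i^2\le\rho^2$.  Hence the new starting point
satisfies
\[
  \|x_0\|^2=\sum_{i=1}^N\omega_i\tau_i^2w_i^2\rho^{-2i}
  \le\sum_{i\ge1}\rho^{2-\ell-i}\le D^2 .
\]
In \eqref{eq:final-value} only the terms with $1\le i<\ell$ change.  For
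$N>\ell$, each of them lies between $0$ and $2\tau_iw_i^2\le2\rho^2/t_{N-i}$.
The final value is therefore $V_N/2-O(1/N)$.
\end{proof}

Neither the leading term nor the constant term depends on $D$.  So the same
growth occurs from starting points arbitrarily close to a minimizer.

\subsection{Rigidity of the worst case}

For $\alpha\le2$ the worst case was attained in dimension two.  This is no
longer possible once $\alpha>2$ and $N\ge2$, in the following range.

\begin{theorem}[Dimension of the worst case]
\label{thm:dimension}
Let $\alpha>2$ and $D/t_N<G<D$.  All instances attaining $\W_N(\alpha;D,G)$ have
the same Gram matrix of $g_0,\ldots,g_N$, and this matrix is nonsingular.  In
particular they have dimension at least $N+1$.
\end{theorem}

\begin{proof}
Take $G=1$ and $z=x_\star=0$.  Here $\tau_k=t_{N-k}$ for $0\le k<N$, and
$\tau_N=\rho$.  In Proposition~\ref{prop:identity} choose $P_j=\tau_j^{-1/2}$,
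$c_N=\sqrt\rho$, and $\beta_j=0$.  By \eqref{eq:T-def}, $c_j=1/P_j-1/P_{j+1}$ for
$j<N$.  So $C_j=1/P_j$, and \eqref{eq:flow} holds.  All $c_j$ and $d_j$ are
strictly positive, and so are $\mu_j=\tau_j-\tau_{j+1}-2\alpha$ for $j<N$ and
$\mu_N=\rho-1$.

The resulting upper bound is \eqref{eq:unified}.  Equality in it forces
\[
  \|x_0\|=D,\qquad \|g_j\|=1,\qquad Q_{zj}=0,\qquad Q_{ij}=0\ \ (i<j),\qquad
  P_0x_0=\sum_{j=0}^Nc_jg_j .
\]
The vanishing slacks give $\langle g_j,y_i\rangle=\varphi(y_i)-\varphi(0)$ for
all $j\ge i$.  Put $\Delta_{ij}=1-\langle g_i,g_j\rangle$.  Since
$y_i-y_{i+1}=\rho g_i+g_{i+1}$, the number
$\langle g_j,\rho g_i+g_{i+1}\rangle$ is the same for all $j>i$.  That is,
\begin{equation}
  \Delta_{ij}=\Delta_{i,i+1}-\Delta_{i+1,j}/\rho\qquad(j>i).
  \label{eq:Delta-row}
\end{equation}
By \eqref{eq:zeta} in Appendix~\ref{app:identity}, the vector
$\sum_{k\ge i}c_kg_k-P_ig_i$ is a linear combination of $y_0,\ldots,y_i$.  It is
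therefore orthogonal to $g_i-g_{i+1}$.  Using $c_i-P_i=\rho P_{i+1}$ and
\eqref{eq:Delta-row}, this becomes
\begin{equation}
  (\tau_{i+1}-\rho)P_{i+1}\,\Delta_{i,i+1}
  =\frac\alpha\rho\sum_{k>i}c_k\Delta_{i+1,k}.
  \label{eq:Delta-next}
\end{equation}
For $i\le N-2$ we have $\tau_{i+1}>\rho$.  So \eqref{eq:Delta-row} and
\eqref{eq:Delta-next} determine $\Delta$, by backward induction on $i$, as
$\Delta_{N-1,N}$ times a matrix that depends only on $N$ and $\alpha$.  The
factor is fixed by
\[
  \sum_{i,j}c_ic_j\Delta_{ij}=C_0^2-P_0^2D^2=t_N-D^2/t_N\ne0 .
\]
Thus the Gram matrix equals that of \eqref{eq:instance}.  In that instance every
$w_k$ is positive.  The vector $g_0$ has a nonzero $e_0$-coordinate, and the
first nonzero coordinate of $g_k-g_{k-1}$ is the $k$-th, equal to
$(1+\tau_k/\rho)w_k$.  So the gradients are linearly independent.
\end{proof}

\section{The minimax constant step}
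\label{sec:minimax}

In this section $\alpha$ ranges over all real numbers, and $\alpha_N=1+\rho_N$
is the balanced step.  Put
\[
  R=\rho_N^{2N}=\frac1{2N\alpha_N+1},\qquad
  \gamma_N=\sqrt{\frac{R(\rho_N+R)}{1+R\rho_N}} .
\]
Then $R<\gamma_N<1$ and $\gamma_1=1/\sqrt6$.  Since $\rho_N\to1$, we have
$\gamma_N\sim1/(2\sqrt N)$.

\begin{theorem}[Range of optimality of the Drori--Teboulle step]
\label{thm:first-threshold}
Let $N\ge1$.  If $G\ge\gamma_ND$, then $\alpha_N$ is the unique minimizer of
$\W_N(\cdot\,;D,G)$ over $\mathbb R$, and the minimum is $RD^2/2$.  If
$0<G<\gamma_ND$, then every step slightly larger than $\alpha_N$ is strictly
better than $\alpha_N$.
\end{theorem}

\begin{proof}
Take $D=1$ and write $\gamma=\gamma_N$.  Since $t_N(\alpha_N)=1/R$, we have
$\W_N(\alpha_N;1,G)=R/2$ for all $G\ge R$.  By monotonicity in $G$, the first
statement follows once we show $\W_N(\alpha;1,\gamma)>R/2$ for
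$\alpha\ne\alpha_N$.

For $\alpha\le0$, formula \eqref{eq:huber} with $\delta=R$ and $\xi_0=1$ gives at
least $R-R^2/2>R/2$.

For $0<\alpha\le2$, one function serves for all steps.  Let
$A=(1+R\rho_N)^{-1/2}$, $\delta=RA$, and $\eta=\sqrt{R\rho_N}\,A$.  Then
$A^2+\eta^2=1$ and $\delta^2+\eta^2=\gamma^2$.  Start from $(A,\eta)$ on
$H_\delta(\xi)+H_\eta(\xi')$.  Since $1/R\ge2N+1$, formula \eqref{eq:huber}
applies to the first coordinate, and the final value is
\[
  A^2\Bigl(R-\frac{2N\alpha+1}2R^2+\frac{R\rho_N}2(\alpha-1)^{2N}\Bigr).
\]
This is strictly convex in $\alpha$.  At $\alpha_N$ its derivative vanishes and
its value is $R/2$.

For $\alpha>2$ we have $t_N>1/R>1/\gamma$, so
$2\W_N=(1-\gamma^2)/t_N+V_N\gamma^2$.  If $V_N\ge2$, this exceeds $R$, because
$\gamma^2>R\rho_N\ge R/2$.  If $V_N<2$, then $\alpha<5/2$ and $t_N<5N+3$.  Using
$V_N\ge1$,
\[
  2\W_N-R\ge\frac{1-\gamma^2}{5N+3}-(R-\gamma^2)
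  =\frac{1-R}{1+R\rho_N}\Bigl(\frac{1+R}{5N+3}-R(1-\rho_N)\Bigr).
\]
This is positive, since $\alpha_N\ge3/2$ gives
$R(1-\rho_N)\le1/(6N+2)\le1/(5N+3)$.

Now let $G<\gamma$.  If $G<R$, the first line of \eqref{eq:main} applies near
$\alpha_N$, and it is strictly decreasing in $\alpha$.  If $G\ge R$, then on
$[\alpha_N,2]$ we have $2\W_N=(1-G^2)/t_N+G^2\rho^{2N}$.  By \eqref{eq:t-def},
the right derivative of $t_N$ at $\alpha_N$ is $2N(1+R/\rho_N)/(1-R^2)$.  So the
right derivative of $2\W_N$ there is
\[
  \frac{2NR(1+R\rho_N)}{\rho_N(1-R^2)}\,(G^2-\gamma^2)<0 . \qedhere
\]
\end{proof}

A minimizing step exists for every $G>0$.  For $G\ge D$ this was just proved.
For $G<D$, formula \eqref{eq:main} is continuous in $\alpha>0$, starts by
decreasing from $GD-G^2/2$, and tends to infinity.  Steps $\alpha\le0$ give at
least $GD-G^2/2$ by \eqref{eq:huber}.

\begin{theorem}[Onset of unstable minimax steps]
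\label{thm:second-threshold}
Fix $\theta>0$ and let $G_N=\theta D/(2\sqrt{N\log N})$.  The following hold for
all sufficiently large $N$.
\begin{enumerate}
\item If $\theta>1$ and $G\ge G_N$, every minimax constant step is at most $2$.
\item If $\theta<1$ and $0<G\le G_N$, every minimax constant step exceeds $2$.
\end{enumerate}
For $\theta<1$ and $G=G_N$, the minimax steps tend to $2/\theta$, and the minimax
value is $(\theta(2-\theta)+o(1))D^2/(8N)$.
\end{theorem}

\begin{proof}
Take $D=1$.  By Theorem~\ref{thm:first-threshold} we may assume $G<1$.  If
$\alpha\ge2$ and $G\ge1/(4N)$, the second line of \eqref{eq:main} applies.  For
large $N$ this covers all $G\ge G_N$.  All $o(1)$ terms below are uniform in
$\alpha\ge2$, by Lemma~\ref{lem:asymptotics}.

Let $\theta>1$, $G\ge G_N$, and $\alpha>2$.  Subtracting \eqref{eq:t-def} at the
steps $\alpha$ and $2$ gives
\[
  0<\frac1{t_N(2)}-\frac1{t_N(\alpha)}
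  =\frac{(\alpha-2)(2N+S_N)}{t_N(2)\,t_N(\alpha)-1}
  \le\frac{(\alpha-2)(2N+S_N)}{16N^2}.
\]
Therefore
\[
  2\W_N(\alpha;1,G)-2\W_N(2;1,G)
  \ge(\alpha-2)\Bigl(G_N^2S_N-\frac{2N+S_N}{16N^2}\Bigr)
  =\frac{\alpha-2}{8N}\bigl(\theta^2-1+o(1)\bigr).
\]
This is positive for large $N$, which proves the first statement.

Let $\theta<1$.  For $\alpha\ge2$, Lemma~\ref{lem:asymptotics} gives
\begin{equation}
  8N\,\W_N(\alpha;1,G_N)=(1+o(1))F(\alpha),\qquad
  F(\alpha)=\frac2\alpha+\frac{\theta^2(\alpha-2)}2 .
  \label{eq:F}
\end{equation}
The function $F$ is strictly convex and tends to infinity.  Its minimum is
$F(2/\theta)=\theta(2-\theta)<1$.

Suppose that $1/(4N+2)\le G\le G_N$.  For every $\alpha\le2$, formula
\eqref{eq:huber} with $\delta=1/(4N+2)$ gives $\W_N\ge1/(8N+4)$.  By
\eqref{eq:F} and monotonicity in $G$, the step $2/\theta$ is strictly better for
large $N$.  So all minimizers exceed $2$.  For $G=G_N$, formula \eqref{eq:F} then
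gives their limit and the minimum value.

Finally let $G<1/(4N+2)$.  For $\alpha\le2$, formula \eqref{eq:huber} with
$\delta=G$ gives $\W_N\ge G-(4N+1)G^2/2$.  Since $t_N(2)<4N+2$, the first line of
\eqref{eq:main} applies to steps slightly above $2$, and it gives a strictly
smaller value.
\end{proof}

\appendix

\section{Coefficient matching for the dual identity}
\label{app:identity}

We prove Proposition~\ref{prop:identity}.  Put
$\varphi_j=\varphi(y_j)-\varphi(z)$ and $\varphi_{-1}=0$.  For $0\le j\le N$,
\begin{equation}
  \zeta_j:=P_jx_j-P_0z-\sum_{i<j}d_iy_i=P_0(x_0-z)-\sum_{i<j}c_ig_i .
  \label{eq:zeta}
\end{equation}
Indeed, the two expressions agree at $j=0$, and for $j<N$ the increment of the
first is
\[
  P_{j+1}(x_j-\alpha g_j)-P_jx_j-d_j(x_j-g_j)=-(\alpha P_{j+1}-d_j)g_j=-c_jg_j .
\]
Set $\zeta_{N+1}=\zeta_N-c_Ng_N$.  Since $P_0+\sum_{i<j}d_i=P_j$,
\[
  P_0Q_{zj}+\sum_{i<j}d_iQ_{ij}
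  =\sum_{i<j}d_i\varphi_i-P_j\varphi_j+\langle g_j,\zeta_j\rangle-P_j\|g_j\|^2 .
\]
Multiply by $c_j$ and sum over $j$.

\paragraph{Inner products.}
We have
$c_j\langle g_j,\zeta_j\rangle
=\frac12\|\zeta_j\|^2-\frac12\|\zeta_{j+1}\|^2+\frac12c_j^2\|g_j\|^2$.  So these
terms, together with the terms $-P_jc_j\|g_j\|^2$, add up to
\[
  \frac{P_0^2}2\|x_0-z\|^2-\frac12\|\zeta_{N+1}\|^2
  +\frac12\sum_{j=0}^N(c_j^2-2P_jc_j)\|g_j\|^2 .
\]
For $j<N$ the last coefficient is $\rho^2P_{j+1}^2-P_j^2$.  For $j=N$ it is
$c_N^2-2$, by \eqref{eq:flow}.

\paragraph{Function values.}
For $j<N$ the coefficient of $\varphi_j$ is
$d_jC_{j+1}-P_jc_j=P_{j+1}C_{j+1}-P_jC_j$.  The coefficient of $\varphi_N$ is
$-P_NC_N$.  So these terms add up to
$\sum_{j=0}^NP_jC_j(\varphi_{j-1}-\varphi_j)$.

\paragraph{Adjacent pairs.}
From $y_{j-1}-y_j=\rho g_{j-1}+g_j$ we get
\[
  Q_{j-1,j}+\rho Q_{j,j-1}
  =(1-\rho)(\varphi_{j-1}-\varphi_j)+\rho^2\|g_{j-1}\|^2-\|g_j\|^2 .
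\]
Add these with weights $\beta_j$.  By \eqref{eq:flow}, the function values
telescope to
\[
  -\varphi_N=\varphi(z)-f(x_N)+\frac12\|g_N\|^2 .
\]
The total coefficient of $\frac12\|g_j\|^2$ is then $\mu_j$ for every $j$, and
\eqref{eq:identity} follows.

\end{document}
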